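\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\title{\large Optimal Overshoot of Luenberger Observers\\ for a Flexible Beam with a Shaker and Point Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper deals with the $N$-mode Galerkin model of a homogeneous hinged Euler--Bernoulli beam with an attached mass and spring (a shaker). The eigenfrequencies are assumed to be simple. The shaker displacement and the strain at $r$ points are measured without noise.
For each sensor layout and each prescribed decay rate, the least overshoot in the energy norm over all constant Luenberger gains is determined up to a factor independent of $N$. The upper bound is achieved by an explicit gain.
Without strain gauges, no exponential estimate is uniform in $N$. With two or more gauges, almost every layout admits uniform estimates with any decay rate, although the beam is never exactly observable in the energy space. One suitably placed gauge is enough if the shaker divides the beam in a rational or badly approximable ratio.
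For all layouts that admit uniform estimates, the construction also gives finite-dimensional observers of the distributed system whose spillover error is bounded by a fixed multiple of the norm of the neglected modes.
\end{abstract}

\section{Introduction}
Observers for flexible structures are usually designed on models with finitely many modes. Such a design is informative about the structure itself when its error estimate
$$\|e(t)\|\le Me^{-\sigma t}\|e(0)\|,\qquad t\ge0,$$
does not deteriorate as modes are added. For an observable model, pole placement makes the rate $\sigma$ arbitrary, so the question is how large the overshoot $M$ must be. Its growth with $\sigma$ in a fixed dimension is the classical peaking phenomenon~\cite{SK}. Our main concern is its growth with the number of modes $N$.

For a beam with a shaker and point strain gauges, Zuyev and Kalosha~\cite{ZK1} constructed an explicit gain and proved convergence for each fixed observable Galerkin model. For infinite-dimensional systems with square summable output coefficients, they later proved asymptotic convergence~\cite{ZK2} and, for a scalar output under additional assumptions, a polynomial rate~\cite{ZK3}. These gains are dual to collocated damping. For a beam hinged at both ends, collocated point damping is known to give non-uniform decay that depends on the arithmetic of its location~\cite{AT}.

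More general gains come from Luenberger's Sylvester equation~\cite{L}, whose infinite-dimensional dual underlies Fredholm backstepping. Gagnon, Hayat, Marx, Xiang and Zhang~\cite{GHMXZ} obtained an explicit transformation and quantitative estimates under controllability and admissibility assumptions. Hayat and Loko~\cite{HL} weakened such assumptions by letting the modal coefficients vary between two sufficiently close powers of the mode number. These conditions are sufficient ones. We know of no earlier matching upper and lower bounds, over all gains, for point sensors on a beam.

In this paper we obtain such bounds for the model of~\cite{ZK1}, assuming simple eigenvalues and exact measurements. Let $M_N(\sigma)$ be the least overshoot in the energy norm over all constant gain matrices. We prove that, for each fixed layout and uniformly in $N$ and $0<\sigma\le1$,
$$M_N(\sigma)\asymp1+\sigma\Lambda_N,$$
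where $\Lambda_N$ is given by the explicit formula~\eqref{Lambda}. For $\sigma>1$, the two bounds differ by a factor $e^{O(\sqrt\sigma)}$, and a factor of this type is unavoidable. The observability condition of~\cite[Lemma~3]{ZK1} says exactly that $\Lambda_N<\infty$, so our result is its sharp quantitative form. In particular, it identifies all layouts for which convergence can be made exponential uniformly in $N$. The gains of~\cite{ZK1} with fixed parameters achieve this for no layout.

The construction uses a redundant bank of stable filters followed by a left inverse, an idea found in~\cite{L,AP}. The new step is a choice of weights that gives the optimal condition number. The lower bound starts from a Hautus-type test in the spirit of~\cite{RW}. It also combines the tests at different frequencies, which is needed to capture the displacement sensor.

Section~2 recalls the model, and section~3 describes its eigenfunctions. The problem is stated for the Galerkin system in section~4. The observer is constructed in section~5, and its optimality is proved in section~6. Section~7 applies these results to sensor placement.

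\section{Model of a flexible beam with a shaker}
Consider a homogeneous undamped beam of length $l$, hinged at both ends. A shaker with mass $m>0$ and stiffness $\varkappa\ge0$ is attached at $l_0\in(0,l)$. After rescaling, we may take $l=\pi$ and unit density and bending stiffness. The free deflection $w(\cdot,t)\in C^2[0,\pi]$ satisfies~\cite{ZK1}
\begin{equation}\label{beam}
\begin{gathered}
\ddot w+w''''=0\quad(x\ne l_0),\qquad w=w''=0\quad(x=0,\pi),\\
(m\ddot w+\varkappa w)|_{x=l_0}=w'''(l_0-0,t)-w'''(l_0+0,t).
\end{gathered}
\end{equation}
Known control actions will enter as a forcing term. The outputs are
$$y_0(t)=w(l_0,t),\qquad y_s(t)=w''(l_s,t),\quad s=1,\dots,r.$$
Here $r\ge0$, and the \emph{layout} $l_1,\dots,l_r$ consists of distinct points of $(0,\pi)$, one of which may equal $l_0$. Put $x_s=l_s$ if $l_s\le l_0$, and $x_s=\pi-l_s$ otherwise.

We write $X\lesssim Y$ if $X$ is at most a constant multiple of $Y$, and $X\asymp Y$ if also $Y\lesssim X$. The letter $\nu$ denotes positive constants that may change from line to line. Constants may depend on $m,\varkappa,l_0$ and the layout. They do not depend on $N$, the gain or the mode indices, nor on $\sigma$ unless this is stated. A number $\alpha$ is \emph{badly approximable} if $\inf_{n\ge1}n|\sin\pi n\alpha|>0$.

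\section{Spectral problem}
Let $H=L^2(0,\pi)\times\mathbb C$ have the squared norm $\int|u|^2dx+m|p|^2$. We identify a continuous function $u$ with $(u,u(l_0))\in H$. The form $\int|u''|^2dx+\varkappa|u(l_0)|^2$ on $H^2\cap H^1_0$ defines a positive self-adjoint operator with compact resolvent,
$${\cal L}u=\Bigl(u'''',\ \frac{\varkappa u(l_0)-u'''(l_0-0)+u'''(l_0+0)}m\Bigr).$$
Its domain consists of the $C^2$ functions that are of class $H^4$ on both spans and satisfy the hinged conditions. Denote its eigenvalues, in increasing order, by $\lambda_j=\omega_j^2=\mu_j^4$, and its real orthonormal eigenfunctions by $W_j$. Put
$$b_j=W_j(l_0),\qquad c_j=\omega_j^{-1}\bigl(W_j''(l_1),\dots,W_j''(l_r)\bigr)\in\mathbb R^r.$$
Mode $j$ is \emph{seen} if $(b_j,c_j)\ne0$.

\emph{Throughout the paper, the eigenvalues are assumed to be simple}, as in~\cite[Lemma~3]{ZK1}. An eigenfunction that vanishes at $l_0$ has no jump in its third derivative, so it is a multiple of $\sin nx$ with $\sin nl_0=0$. Every eigenspace of dimension greater than one contains such a function. Hence, if $l_0/\pi$ is irrational, the assumption holds automatically and all $b_j$ are nonzero.

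The eigenvalue distribution was studied in~\cite{KZB}. We need the following more detailed description.

{\bf Lemma~1.}
{\em For all large $j$, we have $\mu_j=j-\theta_j$ with $0\le\theta_j\le3/5$, and
\begin{gather}
\theta_j\asymp\sin^2jl_0,\qquad j|b_j|\asymp|\sin\mu_jl_0|\asymp|\sin jl_0|,\qquad \max|W_j''|\lesssim\omega_j,\label{as1}\\
|c_j|+e^{-\nu j}\asymp\max_{1\le s\le r}|\sin\mu_jx_s|+e^{-\nu j}\qquad(r\ge1).\label{as2}
\end{gather}
If $l_0/\pi$ is rational with denominator $Q$, then
\begin{equation}\label{per}
|\theta_j-\theta_k|\lesssim1/j+1/k\qquad\text{for large }j\equiv k\pmod Q.
\end{equation}}

{\bf Proof.}
Put $a_1=l_0$ and $a_2=\pi-l_0$, and let $m\mu^4>\varkappa$. On the span of length $a_i$, with $x$ measured from its hinge, an eigenfunction with eigenvalue $\mu^4$ has the form
$$W=\alpha_i\sin\mu x+\beta_i\frac{\sinh\mu x}{\sinh\mu a_i}.$$
Continuity of $W$ and $W''$ gives $\alpha_1\sin\mu a_1=\alpha_2\sin\mu a_2=:p$ and $\beta_1=\beta_2=:\beta$. With $h=\coth\mu a_1+\coth\mu a_2$, continuity of $W'$ and the jump condition become
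$$\alpha_1\cos\mu a_1+\alpha_2\cos\mu a_2=-h\beta,\qquad 2\mu^3h\beta=(\varkappa-m\mu^4)(p+\beta).$$
Set $\varepsilon=2\mu^3h/(m\mu^4-\varkappa)>0$ and $\tau=h/(1+\varepsilon)$. Then $\beta=-p/(1+\varepsilon)$, and the remaining conditions are equivalent to
\begin{equation}\label{par}
\alpha_1\begin{pmatrix}\sin\mu a_1\\ \cos\mu a_1-\frac\tau2\sin\mu a_1\end{pmatrix}
=\alpha_2\begin{pmatrix}\sin\mu a_2\\ -\cos\mu a_2+\frac\tau2\sin\mu a_2\end{pmatrix}.
\end{equation}
Both columns are nonzero, so the eigenspace has dimension at most one. They are parallel exactly when
\begin{equation}\label{char}
\sin\pi\mu=\tau\sin\mu a_1\sin\mu a_2.
\end{equation}

Let $\varphi=\arctan(\tau/2)$ and $\delta=2l_0-\pi$. As $\mu\to\infty$, we have $\varepsilon\asymp1/\mu$, $\varphi=\pi/4+O(1/\mu)$ and $d\varphi/d\mu\to0$. Equation~\eqref{char} reads $\sin(\pi\mu+\varphi)=\sin\varphi\cos\mu\delta$. Its solutions are the numbers $\mu=n-\theta$, with $n$ an integer, for which
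\begin{equation}\label{theta}
\pi\theta=\varphi-\arcsin\bigl(\sin\varphi\,\cos(2nl_0-\delta\theta)\bigr),\qquad\varphi=\varphi(n-\theta).
\end{equation}
For large $n$, the right-hand side lies in $[0,3\pi/5]$. Its derivative in $\theta$ has modulus at most $|\delta|\sin\varphi+o(1)\le3\pi/4$. Thus there is exactly one root, and it lies in $[0,3/5]$. It is comparable to the right-hand side at $\theta=0$, hence to $\sin^2nl_0$. Subtracting two such equations for indices congruent modulo $Q$ gives~\eqref{per}.

To identify the index, take a large $n$ with $\sin nl_0\ne0$. The form $\int|u''|^2-n^4\int|u|^2$ has $n-1$ negative squares. Adding $(\varkappa-mn^4)|u(l_0)|^2$ creates at most one more, and the sum is negative definite on ${\rm span}\{\sin x,\dots,\sin nx\}$. So exactly $n$ eigenvalues lie below $n^4$, and the root just found is $\mu_n$. This fixes the numbering of all large roots.

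The columns in~\eqref{par} have length $\asymp1$, so $|\alpha_1|\asymp|\alpha_2|$. Normalization in $H$ then gives $|\alpha_i|\asymp1$. Since $W(l_0)=\varepsilon p/(1+\varepsilon)$, we get $j|b_j|\asymp|\sin\mu_jl_0|$. The numbers $\sin\mu_jl_0$ and $\sin jl_0$ differ by at most $\pi\theta_j$. We know that $\theta_j\lesssim|\sin jl_0|$, and~\eqref{char} gives $\theta_j\lesssim|\sin\pi\mu_j|\lesssim|\sin\mu_jl_0|$. Hence their moduli are comparable.

Finally, $W''/\mu^2=-\alpha_i\sin\mu x+\beta\sinh\mu x/\sinh\mu a_i$ is bounded. At a fixed point other than $l_0$, the second term is exponentially small. At $l_0$, the sum equals $-p(2+\varepsilon)/(1+\varepsilon)$. This proves the remaining assertions.
$\square$

In particular, the $\mu_j$ are uniformly separated, and $\mu_j\asymp j$, $|b_j|\lesssim1/j$, $|c_j|\lesssim1$ for all $j$.

The next lemma shows that any gauge reading can be reproduced by a bounded number of modes just below a given one.

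{\bf Lemma~2.}
{\em There is $L$ such that, for every large $k$ and every $g\in\mathbb C^r$, one can find coefficients $u_j$, vanishing unless $\mu_k-2L-1\le\mu_j\le\mu_k-1$, with
$$\sum_ju_jc_j=g,\qquad\sum_j|u_j|^2\lesssim|g|^2.$$}

{\bf Proof.}
Fix $s\in\{1,\dots,r\}$ and a smooth cutoff $\chi$ equal to $1$ near $l_s$. We choose its support to avoid the hinges, the other gauges and, if $l_s\ne l_0$, the shaker. For $\mu\ge1$, define
$$f(x)=\begin{cases}-\chi(x)\cos\mu(x-l_s),&l_s\ne l_0,\\[2pt]
\frac12\chi(x)\bigl(e^{-\mu|x-l_0|}-\cos\mu(x-l_0)+\sin\mu|x-l_0|\bigr),&l_s=l_0.\end{cases}$$
In both cases $f\in D({\cal L})$, $f(l_0)=0$ and $f''(l_s)=\mu^2$, while $f''$ vanishes at the other gauges. The jump of $f'''$ at $l_0$ is $O(\mu^3)$. Hence $\|f\|_H\lesssim1$ and $\|({\cal L}-\mu^4)f\|_H\lesssim\mu^3$.

Write $f=\sum f_jW_j$ and $u_j=f_j\mu_j^2/\mu^2$. We have
$$|\mu_j^4-\mu^4|\ge|\mu_j-\mu|\,\mu\,\mu_j^2,\qquad\text{so}\qquad\sum_j(\mu_j-\mu)^2|u_j|^2\lesssim1.$$
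By the Cauchy--Schwarz inequality, for $L\ge1$,
$$\sum_{|\mu_j-\mu|>L}|u_j|\lesssim L^{-1/2}.$$
Thus $\sum f_jW_j''$ converges uniformly. Its sum is $f''$, since the expansion of $f$ converges in $H^2$. It follows that $\sum u_jc_j$ is the $s$-th unit vector of $\mathbb C^r$.

Keeping only the terms with $|\mu_j-\mu|\le L$ changes this vector by $O(L^{-1/2})$. For $\mu\ge L$, the retained coefficients have norm $O(1)$. Fix $L$ so large that the $r$ resulting vectors form a matrix within distance $1/2$ of the identity. Taking $\mu=\mu_k-L-1$ and inverting this matrix proves the lemma.
$\square$

\section{Galerkin's method and the overshoot problem}
Let $J=\mathbb Z\setminus\{0\}$ and $J_N=\{j\in J:|j|\le N\}$. Extend $\mu_j,\omega_j$ to $J$ as odd sequences, and $b_j,c_j$ as even sequences. For $w=\sum q_jW_j$, put
$$z_{\pm j}=(\omega_jq_j\mp i\dot q_j)/\sqrt2,\qquad j\ge1.$$
Then $\|z\|^2=\sum_{j\ge1}(\lambda_jq_j^2+\dot q_j^2)$ is twice the energy. Its restriction to $N$ modes is twice the Lyapunov function of~\cite{ZK1}. Real states are those with $z_{-j}=\overline{z_j}$.

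Let $E_j$ be the standard basis of $\ell^2(J)$. After multiplying the outputs by $\sqrt2$, the system becomes
\begin{equation}\label{sys}
\dot z=Az+f(t),\quad y=Cz,\qquad AE_j=i\omega_jE_j,\quad CE_j=\bigl(b_j/|\omega_j|,\ c_j\bigr),
\end{equation}
where $f$ represents the known controls. The Galerkin model is the restriction of~\eqref{sys} to $\ell^2(J_N)$, and we keep the same letters for it. Its Luenberger observer and error equation are
$$\dot{\hat z}=(A-FC)\hat z+f+Fy,\qquad\dot e=(A-FC)e,\quad e=z-\hat z.$$
The least overshoot at the rate $\sigma>0$ is
$$M_N(\sigma)=\inf_F\ \sup_{t\ge0}\ e^{\sigma t}\bigl\|e^{t(A-FC)}\bigr\|,$$
where $F$ runs over all real constant gains. Complexification does not change the operator norm, so we may test it on complex vectors. We shall compare $M_N(\sigma)$ with
\begin{equation}\label{Lambda}
\Lambda_N=\min_{S\subset\{1,\dots,N\}}\max\Biggl\{\Bigl(\sum_{j\in S}\frac1{b_j^2}\Bigr)^{1/2},\ \max_{1\le j\le N,\ j\notin S}\frac1{j|c_j|}\Biggr\}.
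\end{equation}
Here $1/0=\infty$, and empty sums and maxima are zero. The set $S$ consists of the modes assigned to the displacement sensor. Their costs add in $\ell^2$, whereas among the modes assigned to the gauges only the worst one counts.

Both bounds use the following matrices on $\ell^2(J)$:
$$K_{kj}=\frac{\sigma}{\sigma+i(\omega_j-\omega_k)},\qquad R=K-I,\qquad D={\rm diag}(|j|).$$
They act componentwise on vector-valued sequences. Let $K_N$ be the section of $K$ indexed by $J_N$.

{\bf Lemma~3.}
{\em For all $\sigma>0$ and $N\ge1$,
\begin{gather}
\|K\|\lesssim1+\sigma,\qquad\|K_N^{-1}\|\lesssim e^{\nu\sqrt\sigma},\label{K1}\\
\|DR\eta\|\lesssim\sigma(1+\sigma)\|\eta\|,\qquad\sup_k|\omega_k(R\eta)_k|\lesssim\sigma\|D\eta\|.\label{K2}
\end{gather}}

{\bf Proof.}
Lemma~1 gives
\begin{equation}\label{gap}
|\omega_j-\omega_k|\gtrsim(|j|+|k|)\,|j-k|\ge|j-k|^2.
\end{equation}
The bound on $\|K\|$ follows by Schur's test. The inversion formula for Cauchy matrices~\cite{S} reads
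$$(K_N^{-1})_{jk}=\pi_jK_{kj}\overline{\pi_k},\qquad\pi_j=\prod_{n\in J_N\setminus\{j\}}\Bigl(1+\frac\sigma{i(\omega_j-\omega_n)}\Bigr).$$
By~\eqref{gap}, $|\pi_j|^2\le\prod_{n\ge1}(1+\nu\sigma^2n^{-4})^2=e^{O(\sqrt\sigma)}$. This proves~\eqref{K1}.

For $j\ne k$, the entry $R_{kj}$ differs from $\sigma/(i(\omega_j-\omega_k))$ by at most $\sigma^2/(\omega_j-\omega_k)^2$. After multiplication by $|k|$, these differences form a matrix of norm $O(\sigma^2)$, by~\eqref{gap} and Schur's test. Since $\omega_j=\mu_j|\mu_j|$, partial fractions give
$$\frac{|\mu_k|}{\omega_j-\omega_k}=\frac1{2(\mu_j-\mu_k)}+O\Bigl(\frac1{|j|+|k|}\Bigr).$$
(For indices of opposite signs, both fractions are of the size of the remainder.) The remainder defines a bounded matrix by Hilbert's inequality. For the main term we use the Montgomery--Vaughan inequality~\cite{MV}: if real numbers $\mu_j$ are separated by at least $d>0$, the matrix with off-diagonal entries $1/(\mu_j-\mu_k)$ and zero diagonal has norm at most $\pi/d$. As $|k|\asymp|\mu_k|$, this proves the first bound in~\eqref{K2}.

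Finally, \eqref{gap} and $|k|\le|j|+|j-k|$ give
$$|\omega_k(R\eta)_k|\lesssim\sigma\sum_{j\ne k}\Bigl(\frac1{|j|}+\frac1{|j-k|}\Bigr)|j\eta_j|\lesssim\sigma\|D\eta\|.\quad\square$$

\section{Luenberger observer design}
Suppose that $\Lambda=\Lambda_N<\infty$, and let $S$ attain the minimum in~\eqref{Lambda}. For $v\in\ell^2(J)$ and $k\in J_N$, define
$$\xi_k(v)=(\xi_k^d,\xi_k^g)=\sum_{j\in J}K_{kj}\,v_j\,CE_j\in\mathbb C\times\mathbb C^r.$$
The superscripts refer to the displacement and the gauges. For finitely supported $v$,
\begin{equation}\label{filter}
\xi_k(Av)=(i\omega_k-\sigma)\xi_k(v)+\sigma Cv.
\end{equation}
Thus $\xi_k$ is the state of a stable first-order filter driven by the output. We weight these states by setting $Tv=(T'v,T''v)$, where, for $k\in J_N$,
$$(T'v)_k=\begin{cases}|\omega_k|\,\xi_k^d/b_k,&|k|\in S,\\ \xi_k^g/|c_k|,&|k|\notin S,\end{cases}
\qquad (T''v)_k=\sigma\Lambda\,\bigl(|k|\xi_k^d,\ \xi_k^g\bigr).$$
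The part $T'$ reads each mode from its assigned sensors. The redundant part $T''$ will control the interference between modes.

By~\eqref{filter}, $T$ solves the Sylvester equation
\begin{equation}\label{syl}
TA={\cal D}T+GC.
\end{equation}
Here ${\cal D}$ is diagonal with entries $i\omega_k-\sigma$, and $Gy$ is obtained by substituting $\sigma y$ for each $\xi_k$ in the definition of $T$. Let $T_N$ be the restriction of $T$ to $\ell^2(J_N)$, and put $\sigma_*=\min\{\sigma,1\}$.

{\bf Theorem~1.}
{\em Let the eigenvalues be simple and $\Lambda_N<\infty$. For every $\sigma>0$, the matrix $T_N$ is injective, the gain
\begin{equation}\label{gain}
F=(T_N^*T_N)^{-1}T_N^*G
\end{equation}
is real, and
$$\bigl\|e^{t(A-FC)}\bigr\|\lesssim e^{\nu\sqrt\sigma}(1+\sigma_*\Lambda_N)\,e^{-\sigma t},\qquad t\ge0.$$}

{\bf Proof.}
For $v\in\ell^2(J)$, put $\eta^d_j=b_jv_j/|\omega_j|$ and $\eta_j^g=c_jv_j$. Then
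$$\xi^d=\eta^d+R\eta^d,\quad\xi^g=\eta^g+R\eta^g\quad\text{on }J_N,\qquad\|D\eta^d\|+\|\eta^g\|\lesssim\|v\|.$$
Let $\Pi_N$ be the orthogonal projection onto $\ell^2(J_N)$. Replacing $\xi$ by $\eta$ in the definition of $T'v$ gives a vector of norm $\|\Pi_Nv\|$. Hence
\begin{equation}\label{Tprime}
\bigl|\,\|T'v\|-\|\Pi_Nv\|\,\bigr|\le\Delta(v),
\end{equation}
where, with $k$ ranging over $J_N$,
$$\Delta(v)^2=\sum_{|k|\in S}\frac{|\omega_k(R\eta^d)_k|^2}{b_k^2}+\sum_{|k|\notin S}\frac{|(R\eta^g)_k|^2}{|c_k|^2}.$$
In the first sum we use $\sum_{|k|\in S}b_k^{-2}\le2\Lambda^2$ and the second bound in~\eqref{K2}. In the second sum we use $1/|c_k|\le\Lambda|k|$ and the first bound in~\eqref{K2}. This gives
\begin{equation}\label{Delta}
\Delta(v)\lesssim\sigma(1+\sigma)\Lambda\bigl(\|D\eta^d\|+\|\eta^g\|\bigr).
\end{equation}
Lemma~3 also gives $\|D\xi^d\|+\|\xi^g\|\lesssim(1+\sigma)^2\|v\|$. Therefore
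\begin{equation}\label{Tup}
\|Tv\|\lesssim\bigl(1+\sigma(1+\sigma)^2\Lambda\bigr)\|v\|,\qquad v\in\ell^2(J).
\end{equation}

Now let $v\in\ell^2(J_N)$. Then $\xi^d=K_N\eta^d$ and $\xi^g=K_N\eta^g$, so Lemma~3 yields $\|\eta^g\|\lesssim e^{\nu\sqrt\sigma}\|\xi^g\|$ and
$$\|D\eta^d\|\le\|D\xi^d\|+\|DR\eta^d\|\lesssim\|D\xi^d\|+\sigma(1+\sigma)\|K_N^{-1}\|\,\|\xi^d\|\lesssim e^{\nu\sqrt\sigma}\|D\xi^d\|.$$
By~\eqref{Delta}, we get $\Delta(v)\lesssim e^{\nu\sqrt\sigma}\|T''v\|$. Together with~\eqref{Tprime}, this gives
\begin{equation}\label{Tlow}
\|v\|\lesssim e^{\nu\sqrt\sigma}\|T_Nv\|,\qquad v\in\ell^2(J_N).
\end{equation}

Thus~\eqref{gain} is well defined. It is real because $K_{-k,-j}=\overline{K_{kj}}$ and all weights are real and even in $k$. By~\eqref{syl},
$$T_N^*T_N(A-FC)=T_N^*{\cal D}T_N.$$
Since ${\cal D}+{\cal D}^*=-2\sigma I$, every solution of the error equation satisfies
$$\frac d{dt}\|T_Ne\|^2=-2\sigma\|T_Ne\|^2.$$
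The assertion follows from~\eqref{Tup} and~\eqref{Tlow}, after absorbing powers of $1+\sigma$ into $e^{\nu\sqrt\sigma}$.
$\square$

The same filters can be driven by the output of the distributed system. Let $z$ be a mild solution of~\eqref{sys} in $\ell^2(J)$, with $f$ locally integrable in this space. The functions $e^{-\sigma t/2-i\omega_jt}$ have the Gram matrix $K/\sigma$ in $L^2(0,\infty)$. By~\eqref{K1} and Duhamel's formula, the outputs $C\Pi_nz$ therefore converge in $L^2_{\rm loc}$ as $n\to\infty$. Their limit is the output $y$ of $z$.

{\bf Corollary~1.}
{\em Under the assumptions of Theorem~1, the observer of order $O(N)$
$$\dot\zeta={\cal D}\zeta+Gy+Tf,\quad\zeta(0)=0,\qquad\hat z=(T_N^*T_N)^{-1}T_N^*\zeta,$$
driven by the output of the distributed system, satisfies
$$\|z(t)-\hat z(t)\|\lesssim e^{\nu\sqrt\sigma}(1+\sigma_*\Lambda_N)\Bigl(e^{-\sigma t}\|z(0)\|+\|(I-\Pi_N)z(t)\|\Bigr).$$}

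{\bf Proof.}
Apply~\eqref{syl} to $\Pi_nz$ and let $n\to\infty$. This shows that $Tz$ satisfies the same equation as $\zeta$, so $\zeta(t)=Tz(t)-e^{t{\cal D}}Tz(0)$. Hence
$$\hat z(t)-\Pi_Nz(t)=(T_N^*T_N)^{-1}T_N^*\bigl(T(I-\Pi_N)z(t)-e^{t{\cal D}}Tz(0)\bigr).$$
It remains to use~\eqref{Tup} and~\eqref{Tlow}.
$\square$

\section{Lower bounds for arbitrary gains}

{\bf Theorem~2.}
{\em Let the eigenvalues be simple. For all $N\ge1$ and $\sigma>0$,
\begin{equation}\label{lower}
M_N(\sigma)\gtrsim1+\sigma_*\Lambda_N.
\end{equation}
Moreover, $\log M_N(\sigma)\gtrsim\sqrt\sigma$ for all sufficiently large $\sigma$ and all $N\ge\sqrt\sigma$.}

{\bf Proof.}
Suppose that $\|e^{t(A-FC)}\|\le Me^{-\sigma t}$ for some gain $F$. Then $M\ge1$. Every mode $j\le N$ is seen, since otherwise $i\omega_j$ would be an eigenvalue of $A-FC$. As $M_N$ is nondecreasing in $\sigma$, it suffices for~\eqref{lower} to show that $\Lambda_N\lesssim M/\sigma$ when $\sigma\le1$.

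Put ${\cal R}_k=(i\omega_k-A+FC)^{-1}$. For any $\psi\in\ell^2(J_N)$,
$${\cal R}_k\psi=\int_0^\infty e^{-\sigma t/2-i\omega_kt}\,\bigl(e^{\sigma t/2}e^{t(A-FC)}\psi\bigr)\,dt.$$
Hence $\|{\cal R}_k\|\le M/\sigma$. Bessel's inequality for the family with Gram matrix $K/\sigma$, applied to each coordinate, gives the stronger bound
\begin{equation}\label{bessel}
\sum_{k=1}^N\|{\cal R}_k\psi\|^2\le\frac{\|K\|}\sigma\int_0^\infty M^2e^{-\sigma t}\|\psi\|^2dt\lesssim\frac{M^2}{\sigma^2}\|\psi\|^2.
\end{equation}

Write $C=(C^d,C^g)$. The vector $u=\sum u_jE_j$ of Lemma~2 is supported on a bounded number of indices $j<k$ with $k-j=O(1)$. It therefore satisfies
\begin{equation}\label{uprop}
C^gu=g,\qquad|C^du|\lesssim k^{-3}|g|,\qquad\|(i\omega_k-A)u\|\lesssim k|g|.
\end{equation}
For $r=0$, we take $u=0$.

Choose $j_0$ with $b_{j_0}\ne0$, and apply~\eqref{uprop} with $g=c_{j_0}$ and a large fixed $k$. A multiple $\psi$ of $E_{j_0}-u$ then satisfies
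$$C^d\psi=1,\qquad C^g\psi=0.$$
Fix $k_0$ so that $\psi$ is supported in $\{1,\dots,k_0\}$ and Lemma~2 holds for $k>k_0$. Both $\psi$ and $k_0$ are independent of $N$, $F$ and $\sigma$.

For $k_0<k\le N$, take $u$ from~\eqref{uprop} with $g=c_k$, and set
$$v=E_k-u-\kappa\psi,\qquad\kappa=C^d(E_k-u),\qquad|\kappa|\lesssim k^{-2}(|b_k|+|c_k|).$$
Then $v\in\ell^2(J_N)$, $v_k=1$ and $Cv=0$. The gain does not act on $v$, so
$$v={\cal R}_k(i\omega_k-A)v=-{\cal R}_k(i\omega_k-A)u-\kappa\bigl(i\omega_k{\cal R}_k\psi-{\cal R}_kA\psi\bigr).$$
Put $\varrho_k=\|{\cal R}_k\psi\|+\|{\cal R}_kA\psi\|$, so that $\varrho_k\lesssim M/\sigma$. Taking norms, we obtain a constant $\nu_1$ such that
\begin{equation}\label{test}
1\le\nu_1\Bigl(\frac M\sigma\,k|c_k|+|b_k|\varrho_k\Bigr),\qquad k_0<k\le N.
\end{equation}

Place such a $k$ in $S$ if $\nu_1(M/\sigma)k|c_k|<1/2$. For the other indices, $1/(k|c_k|)\le2\nu_1M/\sigma$. For those placed in $S$, inequality~\eqref{test} gives $1/|b_k|\le2\nu_1\varrho_k$. By~\eqref{bessel}, applied to $\psi$ and $A\psi$,
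$$\sum_{k\in S,\ k>k_0}b_k^{-2}\lesssim M^2/\sigma^2.$$
Finally, place $k\le\min\{k_0,N\}$ in $S$ exactly when $b_k\ne0$. These modes are seen, so they contribute at most a constant to~\eqref{Lambda}. Since $M/\sigma\ge1$, we conclude that $\Lambda_N\lesssim M/\sigma$.

For the second assertion, let $p=\lfloor\sqrt{\sigma/e}\rfloor\le N$ and $n=\lfloor(2p-1)/(r+1)\rfloor$. For large $\sigma$, Lemma~1 gives $\omega_p\le\sigma/e$. By counting dimensions, there is a unit vector $v\in\ell^2(J_p)$ with
$$Cv=CAv=\dots=CA^{n-1}v=0.$$
Then $(A-FC)^nv=A^nv$. On the other hand,
$$\|(A-FC)^{-n}\|\le\int_0^\infty\frac{t^{n-1}}{(n-1)!}Me^{-\sigma t}dt=M\sigma^{-n}.$$
Therefore $M\ge(\sigma/\omega_p)^n\ge e^n$, and $n\gtrsim\sqrt\sigma$.
$\square$

\section{Sensor placement}
Call a layout \emph{uniform} if $\sup_NM_N(\sigma)<\infty$ for some $\sigma>0$. By Theorems~1 and~2, this is equivalent to $\sup_N\Lambda_N<\infty$, and it then holds for every $\sigma$. For a uniform layout,
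$$\log\sup_NM_N(\sigma)\asymp\sqrt\sigma\qquad\text{as }\sigma\to\infty,$$
and the constant in Corollary~1 is bounded independently of $N$.

{\bf Theorem~3.}
{\em Let the eigenvalues be simple. Fix $\sigma>0$, on which the constants below may depend.
\begin{itemize}
\item[(a)] A layout is uniform if and only if $r\ge1$, every mode is seen, and
\begin{equation}\label{crit}
\liminf_{j\to\infty}\ j\max_{1\le s\le r}|\sin\mu_jx_s|>0.
\end{equation}
\item[(b)] Let $r=0$. If $l_0/\pi$ is rational, then $M_N(\sigma)=\infty$ for large $N$. Otherwise,
$$M_N(\sigma)^2\asymp\sum_{j=1}^N\frac{j^2}{\sin^2jl_0}.$$
In particular, $M_N(\sigma)\gtrsim N^2$ for infinitely many $N$, and $M_N(\sigma)\asymp N^2$ holds for all $N$ exactly when $l_0/\pi$ is badly approximable.
\item[(c)] If $r\ge2$, almost every layout is uniform. If $r=1$ and $\epsilon>0$, then $M_N(\sigma)=O\bigl((\log N)^{1+\epsilon}\bigr)$ as $N\to\infty$ for almost every $l_1$.
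\item[(d)] If $l_0/\pi$ is badly approximable, a single gauge at $l_1=l_0/q$ is uniform for every integer $q\ge1$.
\item[(e)] If $l_0/\pi$ is rational, the uniform positions of a single gauge form a dense subset of $(0,\pi)$ of measure zero.
\end{itemize}}

{\bf Proof.}
(a) Suppose that $\Lambda_N\le\Lambda$ for all $N$. Then all modes are seen. Every $j$ in a minimizing set $S$ has $|b_j|\ge1/\Lambda$, so $j\lesssim\Lambda$. All larger $j$ must satisfy $j|c_j|\ge1/\Lambda$, and~\eqref{as2} gives~\eqref{crit}. For the converse, take $S=\{j\le\min(j_0,N):b_j\ne0\}$ with a large fixed $j_0$.

(b) Here $\Lambda_N^2=\sum_{j\le N}b_j^{-2}$, so the first two assertions follow from~\eqref{as1}. By Dirichlet's theorem, $|\sin jl_0|\lesssim1/j$ for infinitely many $j$. This gives the bound for infinitely many $N$. If $\Lambda_N\lesssim N^2$, the last term of the sum shows that $l_0/\pi$ is badly approximable.

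Conversely, let $l_0/\pi$ be badly approximable. The points $jl_0$ with $0\le j\le N$ are separated modulo $\pi$ by distances $\gtrsim1/N$. Hence $\sum_{j\le N}\sin^{-2}jl_0\lesssim N^2$ and $\Lambda_N\lesssim N^2$. Dirichlet's theorem gives $j\le N$ with $|\sin jl_0|\lesssim1/N$, and necessarily $j\gtrsim N$. Thus $\Lambda_N\gtrsim N^2$.

(c) If $l_1/\pi$ is irrational, every mode is seen, because a mode with $b_j=0$ is a multiple of $\sin nx$. The set of $l_s$ with $|\sin\mu_jx_s|<d$ has measure $O(d)$, uniformly in $j$. Apply the Borel--Cantelli lemma with $d=1/j$ when $r\ge2$, and with $d=1/(j\log^{1+\epsilon}j)$ when $r=1$. The claims follow from~(a), \eqref{as2} and Theorem~1.

(d) All $b_j$ are nonzero. By~\eqref{as1}, $q|\sin(\mu_jl_0/q)|\ge|\sin\mu_jl_0|\gtrsim1/j$ for large $j$, so~(a) applies.

(e) Let $Q$ be the denominator of $l_0/\pi$. For large multiples $j$ of $Q$, we have $\mu_j=j$. Thus~\eqref{crit} forces $Qx_1/\pi$ to be badly approximable, and such numbers form a null set~\cite{Kh}.

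For density, it suffices to find in every subinterval of $(0,1)$ an irrational $\vartheta$ with
\begin{equation}\label{goal}
|\vartheta-p/\mu_j|\gtrsim j^{-2}\qquad\text{for all large }j\text{ and all }p\in\mathbb Z.
\end{equation}
Indeed, a gauge with $x_1=\pi\vartheta$ on either span is then uniform by~(a). We use a counting argument of the kind employed for generalized Cantor sets~\cite{BV}.

Choose a continued fraction interval inside the given subinterval, and extend its expansion by partial quotients $1$ or $2$. This produces a binary tree of nested intervals. Each child has at least a fixed fraction $d_0$ of the length of its parent. The limit points have uniformly bounded partial quotients, so they are badly approximable with a common constant~\cite{Kh}.

For an interval $I$ of the tree, let $Z_I$ be the set of points $p/\mu_j$ within distance $|I|$ of $I$ for which $j$ is in the range of Lemma~1 and $d_0|I|\le j^{-2}\le|I|$. We claim that $\#Z_I\le B$, with $B$ independent of $I$. Each $j$ contributes $O(1)$ points. Suppose that distinct indices $j\equiv k\pmod Q$ both contribute, and take a limit point $\vartheta\in I$. Both $\mu_j\vartheta$ and $\mu_k\vartheta$ are within $O(1/j)$ of integers. By~\eqref{per}, so is $(j-k)\vartheta$, which forces $|j-k|\gtrsim j$. Since $j\asymp|I|^{-1/2}$, each residue class contains $O(1)$ contributing indices. This proves the claim.

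Fix $n$ with $4B(2/3)^{n-1}\le1/2$. For every $I$, delete those descendants $n$ generations below $I$ that come within distance $d_0^n|I|$ of $Z_I$, together with their subtrees. These descendants have disjoint interiors and lengths at least $d_0^n|I|$, so at most $4B$ of them are deleted. The number $\Sigma_k$ of surviving intervals in generation $k$ therefore satisfies
$$\Sigma_k=2^k\quad(k<n),\qquad\Sigma_k\ge2\Sigma_{k-1}-4B\,\Sigma_{k-n}\quad(k\ge n).$$
By induction, $\Sigma_k\ge\frac32\Sigma_{k-1}$. Hence an infinite branch survives; let $\vartheta$ be its limit point. For every large $j$, this branch contains an interval $I$ with $d_0|I|\le j^{-2}\le|I|$. Then $|\vartheta-p/\mu_j|\ge d_0^n|I|\ge d_0^nj^{-2}$ for all $p$, which is~\eqref{goal}.
$\square$

{\em Remark.} For every layout, Dirichlet's simultaneous approximation theorem gives arbitrarily large $k$ for which all $\sin kl_s$, $0\le s\le r$, are as small as we wish. By Lemma~1,
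$$\liminf_{k\to\infty}|CE_k|=0.$$
So the beam is never exactly observable in the energy space, even when the layout is uniform. This has two consequences.

First, applying ${\cal R}_k$ to $FCE_k$ gives $\|F\|\ge\sigma/(M|CE_k|)$ for $k\le N$. Any family of gains with fixed $M$ and $\sigma$ must therefore grow without bound as $N\to\infty$.

Second, the gain of~\cite{ZK1} is $F=C^*\Gamma$ with a positive diagonal matrix $\Gamma$. For $e(0)=E_k$, completing the square gives
$$\frac d{dt}\|e(t)-e^{i\omega_kt}E_k\|^2\le\frac12|\Gamma^{1/2}CE_k|^2.$$
The time needed to halve this error is at least $1/(2|\Gamma^{1/2}CE_k|^2)$. Hence no fixed $\Gamma$ gives an exponential estimate uniform in $N$. In case~(d) with $l_1=l_0$, the halving time is $\gtrsim N^2$ for some initial errors, whereas with the gain~\eqref{gain} it is bounded.

{\em Example.} The simulation in~\cite{ZK1} has $l_0/l=1.4/1.875=56/75$ and uses only the shaker displacement. A multiple eigenvalue would have to belong to a mode $\sin(n\pi x/l)$ with $75\mid n$. These modes have frequencies above $7\cdot10^4$~rad/s, while $\sqrt{\varkappa/m}\approx242$~rad/s. The proof of Lemma~1 thus shows that all eigenvalues are simple. With the displacement alone, no gain gives convergence once the mode with $n=75$ is included. By Theorem~3, one suitably placed gauge, or almost any pair of gauges, allows every decay rate with an overshoot independent of $N$.

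\section{Conclusions and future work}
For the beam--shaker model with simple eigenvalues, we have found the least overshoot of a constant-gain Luenberger observer up to a factor independent of the number of modes. The estimate holds for every sensor layout and is achieved by the weighted filter gain~\eqref{gain}. It shows that uniform exponential convergence is governed by condition~\eqref{crit}, which is weaker than exact observability.

Three questions remain open. We have not decided whether a single gauge can be placed uniformly when $l_0/l$ is neither rational nor badly approximable; Theorem~3(a) reduces this to a Diophantine problem. When $\sigma$ and $\Lambda_N$ are both large, our bounds differ by a factor $e^{O(\sqrt\sigma)}$. Finally, uniform convergence requires growing gains, so the best compromise between overshoot and sensitivity to measurement noise deserves a separate study.

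\end{document}
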